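# Well-Conditioned Minimally Rigid Networks on Prescribed Node Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which node positions in the unit ball of $\mathbb R^d$, $d\ge2$, carry a minimally rigid network whose rigidity Gramian has its non-zero eigenvalues bounded above and below independently of the number of nodes. Any two nodes may be joined. For large networks there are exactly two obstructions: concentration of the nodes near a hyperplane, and concentration near the union of a line and a flat of codimension two. The bounds in both directions are polynomial, and for fixed dimension and spread the network is found in linear time. For configurations with a limiting distribution, we also determine when Henneberg vertex additions suffice. The only further obstruction is a component of the support, other than a single point, that forms a regular matroid. For example, consider shrinking planar clusters of comparable size in general position. Three clusters carry no such network, four carry one only if edge splitting is used, and five carry one built by vertex additions.

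**Index Terms**—Rigid networks, rigidity Gramian, Henneberg sequences, expanders, regular matroids

## 1 Introduction

The accuracy of distance-based localization and the convergence rate of formation control are governed by the spectrum of the rigidity Gramian. The designer is usually given the node positions and chooses the distances to be measured. For $n$ nodes in $\mathbb R^d$, at least $dn-d(d+1)/2$ measurements are needed. It is natural to expect that a network with no redundant measurement amplifies errors as $n$ grows, unless it has hubs. This is true on a line, where the network is a tree.

Shames and Summers [1] formulated the edge selection problem and gave greedy algorithms for it. For minimally rigid networks their guarantee concerns the trace of the Gramian. Kim, Zhu and Hu [2], [3] optimized related indices numerically. These works do not determine how good the best network on given positions is.

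Bounds independent of $n$ are known when the positions may be chosen, which is the setting of Jordán and Tanigawa [4]. The closest work is that of Lew, Nevo, Peled and Raz [5]. They obtain a constant spectral gap for regular graphs of any degree at least $2d+1$, and for minimally rigid stars with $d$ hubs. For given positions, the sparsification theorem of Batson, Spielman and Srivastava [6] approximates the complete network. However, it uses weights and a constant fraction of redundant edges, and its bound diverges as that fraction tends to zero.

In this paper the positions are prescribed, the edges are unweighted, and no edge is redundant. Let $K(\mathbf p)$ be the least $K\ge2$ such that some minimally rigid network on the positions $\mathbf p$ has all non-zero Gramian eigenvalues in $[1/K,K]$. We introduce a geometric parameter $\eta(\mathbf p)$, the spread. In the plane it measures how far the nodes are from being concentrated near a line and a point. For positions in the unit ball and $d\geq2$, Theorems 3 and 4 give

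$$\min\{n,\,1/\eta(\mathbf p)\}^{1/k}\le K(\mathbf p)\le \eta(\mathbf p)^{-k},$$

where $k$ depends only on $d$. Theorem 5 then characterizes the limiting node distributions for which a bounded $K$ can be reached by vertex additions alone.

Several ingredients are borrowed. Placing many nodes near the vertices of a simplex to obtain scalar problems is an idea of [5]. Linkages that perform arithmetic go back to Kempe; see [7]. Cascades of expanders of geometrically varying size appear in Spielman's codes [8].

Section 2 collects background. Section 3 constructs the networks, and Section 4 proves the converse. Section 5 treats vertex additions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Rigidity and the Gramian

Throughout, $d\ge2$ and $D=d(d+1)/2$. A *network* is a graph with edge set $\mathcal E$ on $n\ge d+1$ nodes, together with positions $p_i$ in the closed unit ball of $\mathbb R^d$. Positions may coincide. The rigidity matrix $R$ sends a velocity field $v$ to its *strains*

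$$(Rv)_{ij}=(p_i-p_j)^\top(v_i-v_j),\qquad \{i,j\}\in\mathcal E .$$

The rigidity Gramian is $X=R^\top R$. A *trivial motion* is a map $t(x)=Ax+b$ with $A$ skew-symmetric. These maps form a space of dimension $D$ and cause no strain.

A network is *minimally rigid* if its positions affinely span $\mathbb R^d$ and $|\mathcal E|=\operatorname{rank}R=dn-D$. For generic positions this is the usual notion. A network is *built by vertex additions* if it grows from a complete graph on $d+1$ nodes by repeatedly joining a new node to $d$ earlier ones. In the plane, all other minimally rigid graphs need the second Henneberg operation, edge splitting [9].

We use two elementary facts.

**(F1)** If the maximum degree is at most $\Delta$, then $\|R\|^2\le8\Delta$. Since $R$ is linear in the positions, moving each node by at most $\varepsilon$ changes each singular value by at most $\varepsilon\sqrt{8\Delta}$.

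**(F2)** Let the positions span, let $|\mathcal E|=dn-D$, and let $\lambda>0$. Then $RR^\top\succeq\lambda I$ if and only if for every $v$ there is a trivial motion $t$ with $\sum_i|v_i-t(p_i)|^2\le\|Rv\|^2/\lambda$.

### 2.2 Expanders and Matroids

**Theorem 1 (Margulis, Gabber–Galil; see [10, Section 8]).** *For every $m$ there are eight explicit permutations of $\mathbb Z_m^2$ such that the sum of their permutation matrices has norm at most $5\sqrt2$ on the vectors of mean zero.*

A *circuit* of a set $S\subset\mathbb R^d$ is a minimal affinely dependent subset, so it has at least three points. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components* of $S$. The subspaces of $\mathbb R^{d+1}$ spanned by the vectors $(s,1)$ of the different components are independent [11]. A set with one component is *connected*.

A set of vectors has a *four-point minor* if it contains an independent set $I$ and four vectors that, modulo the span of $I$, are pairwise independent and span a plane. We call $S$ *regular* if the vectors $(s,1)$, $s\in S$, have no four-point minor.

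**Theorem 2 (Tutte, Brylawski–Lucas; see [11, Sections 6.5 and 6.6]).** *A regular set $S\subset\mathbb R^d$ is finite, and there are non-zero scalars $\kappa_s$ such that every circuit $C$ satisfies a relation $\sum_{s\in C}\pm\kappa_s(s,1)=0$.*

## 3 Well-Conditioned Network Construction

### 3.1 A Motivating Example

**Example 1.** Take a very small generic perturbation of the $m\times m$ grid filling $[-\frac12,\frac12]^2$, so that $n=m^2$. With the trace objective, Algorithm 3 of [1] scans the edges by decreasing length and keeps those that raise the rank. It therefore joins every node to the two nodes farthest from it.

These two nodes belong to the set $H$ of the four corners and their eight grid neighbours. Indeed, from any other grid point one can take two successive steps that increase the distance. This accounts for $2(n-12)$ of the $2n-3$ edges, so all but at most 42 nodes outside $H$ have degree two.

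Consider such a node with both coordinates at least $1/4$. For large $m$, both its neighbours are within $O(1/m)$ of the opposite corner. Moving it at unit speed perpendicular to one of its edges strains the other by $O(1/m)$. Hence $\Omega(n)$ non-zero eigenvalues are $O(1/n)$, and $\operatorname{trace}X^\dagger=\Omega(n^2)$. Theorem 3 gives a network with the same nodes and equally many edges in which all non-zero eigenvalues are $\Theta(1)$.

### 3.2 Problem Statement

**Problem 1.** *Given $\mathbf p$, estimate $K(\mathbf p)$ and find a network attaining the estimate. We set $K(\mathbf p)=\infty$ if there is no minimally rigid network.*

**Definition 1.** A *degenerate set* is a hyperplane, or the union of a line and an affine flat of dimension $d-2$. For $0<\eta\le1/2$, the positions are *$\eta$-spread* if, for every degenerate set $Z$, at least $\eta n$ nodes have distance at least $\eta$ from $Z$. The spread $\eta(\mathbf p)$ is the supremum of such $\eta$, or zero if there is none.

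In this section and the Appendix, $x\lesssim y$ means $x\le\eta^{-k}y$ for some $k$ depending only on $d$. Constants in $O(\cdot)$ depend only on $d$.

The construction has two stages. We first build a core network whose nodes sit at a bounded number of points, called *sites*. We then move the core onto actual nodes and connect the rest.

### 3.3 First Stage: A Core on Finitely Many Sites

A *good basis* consists of $d$ vectors of norm at most 2 with $|\det|\gtrsim1$. By Cramer's rule, the norm of a vector is $\lesssim$ the norm of its inner products with a good basis.

If $q_0,\dots,q_d$ span a simplex of volume $\gtrsim1$ and $|x|\le1$, then the vectors $q_i-x$ contain a good basis. This holds because the signed volumes of the cones from $x$ over the facets add up to the volume of the simplex. Moreover, any vector $e$ with $1\lesssim|e|\le2$ can replace some member of a good basis so that the basis stays good.

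The sites come from the following lemma, proved in the Appendix.

**Lemma 1.** *Let $\mathcal P$ be a finite subset of the unit ball that contains, for every degenerate set $Z$, a point at distance at least $\eta$ from $Z$. Then $\mathcal P$ contains the vertices $q_0,\dots,q_d$ of a simplex of volume $\gtrsim1$ with the following property. For each $i<j$ there are $a\in\{q_i,q_j\}$ and $c_1,\dots,c_d\in\mathcal P$ such that the vectors $c_l-a$ form a good basis and*

$$q_j-q_i=\sum_l\gamma_l(c_l-a),\qquad |\gamma_1|,|\gamma_2|\gtrsim1 .$$

For a trivial motion $t$ and $i<j$, put $\ell_{ij}(t)=(q_j-q_i)^\top t(x)$, where $x$ is any point of the line $q_iq_j$. These $D$ numbers determine every $t(q_i)$, so they are coordinates for $t$. Let $|t|$ be their Euclidean norm. Then $|t(x)|\lesssim|t|$ on the unit ball.

A *frame* $F$ is a complete graph on nodes $f_0,\dots,f_d$ located at $q_0,\dots,q_d$. Given $v$, define the trivial motion $t_F$ by $\ell_{ij}(t_F)=(q_j-q_i)^\top v_{f_i}$ for $i<j$. Each inner product of $v_{f_i}-t_F(q_i)$ with a vector $q_j-q_i$ is zero or, up to sign, a strain in $F$. Hence

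$$|v_{f_i}-t_F(q_i)|\lesssim\|\text{strains in }F\|. \tag{1}$$

To *attach* a node $u$ to $F$ is to join it to $d$ nodes of $F$ along a good basis. For every trivial motion $t$ we then have

$$|v_u-t(p_u)|\lesssim\|\text{strains on the }d\text{ new edges}\|+\max_{f\in F}|v_f-t(p_f)|. \tag{2}$$

**Definition 2.** A *mixer* with weights $\theta_{ij}\in(0,1)$ is a fixed pattern of $O(1)$ new nodes, located at sites, and $d$ times as many new edges. It is added to two frames $F,F'$, which may be equal, and it contains a new frame $F''$. Let $\sigma$ be the norm of the strains on the new edges and in $F,F'$. We require that, for every $v$,

$$|\ell_{ij}(t_{F''})-(1-\theta_{ij})\ell_{ij}(t_F)-\theta_{ij}\ell_{ij}(t_{F'})|\lesssim\sigma\quad\text{for } i<j, \tag{3}$$

$$|v_u-t_F(p_u)|\lesssim\sigma+|t_F-t_{F'}|\quad\text{for every new node }u. \tag{4}$$

Thus a mixer averages two motions without using a redundant edge.

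**Lemma 2.** *The sites of Lemma 1 carry a mixer with all weights equal to $1/2$.*

**Proof.** Subtracting $t_F$ from $v$ changes no strain, so assume $t_F=0$. Write $\approx$ for equality up to an error $\lesssim\sigma$.

Two nodes $u,w$ on a line $L$ spanned by sites can be *linked along $L$* as follows. If their sites differ, join them by an edge. If both are at $a$, place a helper node at a second site $c$ of $L$. Join the helper to $u$, to $w$, and to $d-1$ nodes of $F$ whose directions complete $a-c$ to a good basis.

The two sites in a link will always be at distance $\gtrsim1$. So the components of $v_u$ and $v_w$ along $L$ agree up to $\approx$, and a helper has speed $\lesssim\sigma+|v_u|$. A link uses one edge more than $d$ times its number of new nodes.

Fix $i<j$, take $a,c_l,\gamma_l$ from Lemma 1, and put $\delta=\ell_{ij}(t_{F'})$. For a node $w$ at $a$, define

$$x(w)=\gamma_1(c_1-a)^\top v_w,\quad y(w)=\gamma_2(c_2-a)^\top v_w,\quad z(w)=(q_j-q_i)^\top v_w .$$

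Attach new nodes $u,u'$ at $a$ to $F,F'$, respectively. By (1) and (2), $v_u\approx0$ and $z(u')\approx\delta$.

Add four nodes $w_1,\dots,w_4$ at $a$, and link each to $u$ along the lines $ac_3,\dots,ac_d$. Since $|\gamma_l|\lesssim1$, these nodes satisfy $z\approx x+y$. Add eight more links, along $ac_1$, $ac_2$ and $q_iq_j$, which impose

$$\begin{aligned}
y(w_1)&\approx y(u), & z(w_1)&\approx z(u'), & y(w_2)&\approx y(u), & z(w_3)&\approx z(u),\\
x(w_3)&\approx x(w_2), & x(w_4)&\approx x(w_1), & y(w_4)&\approx y(w_3), & z(w_4)&\approx z(w_2).
\end{aligned}$$

Put $\xi=z(w_2)$. By the first seven relations, the pairs $(x,y)$ at $w_1,\dots,w_4$ are, up to $\approx$,

$$(\delta,0),\quad(\xi,0),\quad(\xi,-\xi),\quad(\delta,-\xi).$$

The last relation gives $\delta-\xi\approx\xi$, so $z(w_2)\approx\delta/2$. All four nodes have speed $\lesssim\sigma+|\delta|$, and they use $8+4(d-2)=4d$ links.

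Finally, add a frame $F''$. For each $i<j$, link its node $f''_i$ along $q_iq_j$ to the node $w_2$ of that pair. This uses $D$ edges and $D$ links for $d+1$ nodes, and $2D=d(d+1)$. These links give (3). The speed bounds above, together with (1) for $F''$, give (4). □

**Lemma 3.** *Given a mixer, for every $J\ge0$ there is a minimally rigid network on the sites with $O(4^J)$ nodes and maximum degree $\Delta_0=O(1)$. It contains $4^J$ disjoint frames and satisfies $RR^\top\succeq\lambda I$, where $\lambda\gtrsim1$. The constants may depend on the weights, but not on $J$.*

**Proof.** Seven mixers arranged in a binary tree combine eight frames. In each coordinate $\ell_{ij}$ they form a convex combination whose coefficients are at least a constant $\omega>0$. Let $W$ be the corresponding combination of the eight permutation matrices of Theorem 1, acting on each coordinate separately. It preserves constants and means, and its norm on vectors of mean zero is at most $1-\omega(8-5\sqrt2)<1$. Choose $h$ so that $W^h$ has norm at most $1/4$ on those vectors.

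Level 0 is a single frame. Level $j$, for $1\le j\le J$, has $h$ layers of frames indexed by $\mathbb Z_{2^j}^2$. The frame with index $x$ combines the eight frames of the preceding layer indexed by the images of $x$ under the permutations. The first layer reads the last layer of level $j-1$, with indices reduced modulo $2^{j-1}$.

Every frame feeds $O(1)$ mixers, so the degrees are bounded. The number of edges is $d$ times the number of nodes, minus $D$. It remains to verify the inequality in (F2).

Fix $v$. Let $\tau_j$ be the array of the motions $t_F$ in the last layer of level $j$, and let $\bar\tau_j$ be their mean. Let $\sigma_j$ be the norm of the strains in levels $j-1$ and $j$, so that $\sum_j\sigma_j^2\le2\|Rv\|^2$. By (3),

$$\tau_j=W^h\iota\tau_{j-1}+e_j,\qquad\|e_j\|\lesssim\sigma_j,$$

where $\iota$ repeats each entry four times and so doubles the norm.

Put $a_j=\|\tau_j-\bar\tau_j\|$ and $b_j=2^j|\bar\tau_j-\bar\tau_J|$. Then $a_0=b_J=0$. Taking the mean-zero part and the mean of the recursion gives

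$$a_j\le\tfrac12a_{j-1}+\|e_j\|,\qquad b_{j-1}\le\tfrac12b_j+\tfrac12\|e_j\|.$$

By the triangle inequality in $\ell^2$, it follows that $\sum_j(a_j^2+b_j^2)\le5\sum_j\|e_j\|^2$.

Subtract the trivial motion $\bar\tau_J$ from $v$. Then $\|\tau_j\|^2=a_j^2+b_j^2$, so $\sum_j\|\tau_j\|^2\lesssim\|Rv\|^2$. By (3) and (4), the restriction of $v$ to level $j\ge1$ has norm $\lesssim\sigma_j+\|\tau_{j-1}\|$. Level 0 is covered by (1). Summing the squares gives $\|v\|^2\lesssim\|Rv\|^2$. □

### 3.4 Second Stage: Passing to the Given Positions

Choose $\varepsilon\gtrsim1$ so small that $\varepsilon\sqrt{8\Delta_0}\le\sqrt\lambda/2$, and that moving each $q_i$ by at most $\varepsilon$ preserves at least half the volume of the simplex.

**Lemma 4.** *Suppose that the sites carry a mixer and that every site has at least $\beta n>0$ nodes within distance $\varepsilon$. Then there is a minimally rigid network on all $n$ nodes with maximum degree $O(1/\beta)$ and smallest non-zero eigenvalue $\gtrsim\beta$.*

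**Proof.** Take the largest $J$ for which the core has at most $\beta n$ nodes. Replace its nodes, one at a time, by distinct given nodes within $\varepsilon$ of their sites. If there is no such $J$, take $J=0$ and one node near each $q_i$. These nodes are distinct because they span a simplex. In both cases $n/4^J=O(1/\beta)$. By (F1), the displaced core satisfies $RR^\top\succeq\lambda I/4$.

Attach the remaining nodes to the $4^J$ displaced frames, $O(1/\beta)$ to each. The result has $dn-D$ edges. Given $v$, (F2) provides a trivial motion $t$ such that the sum of $|v_i-t(p_i)|^2$ over the core is $\lesssim\|Rv\|^2$. By (2), the sum over the other nodes is $\lesssim\|Rv\|^2/\beta$. A second use of (F2) finishes the proof. □

The value of $\varepsilon$ can be fixed in terms of $\eta$ and $d$ before the sites are chosen. This gives the following procedure.

**Algorithm 1.** Minimally Rigid Network on $\eta$-Spread Positions

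1. Divide $[-1,1]^d$ into $N\lesssim1$ cubes of diameter at most $\varepsilon$, and set $\beta=\eta/(2N)$.
2. Let $\mathcal P$ consist of the positions in cubes that contain at least $\beta n$ nodes.
3. Select the sites from $\mathcal P$ as in Lemma 1.
4. Build the core of Lemma 3, and complete it as in Lemma 4.

**Theorem 3.** *For every $d\ge2$ there is $k$ such that all $\eta$-spread positions in the unit ball carry a minimally rigid network with maximum degree at most $\eta^{-k}$ and all non-zero Gramian eigenvalues in $[\eta^k,\eta^{-k}]$. For fixed $d$ and $\eta$, Algorithm 1 finds it in $O(n)$ arithmetic operations.*

**Proof.** Step 2 discards fewer than $\eta n$ nodes, so $\mathcal P$ satisfies the hypothesis of Lemma 1. Lemmas 2–4 apply with $\beta\gtrsim1$, and (F1) bounds the largest eigenvalue. Steps 1–3 take a bounded number of passes through the nodes, and Step 4 takes bounded work per node. □

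**Corollary 1.** *Let $X$ be the Gramian of this network and $X_c$ that of the complete graph on the same positions. After enlarging $k$,*

$$\eta^kX_c/n\preceq X\preceq\eta^{-k}X_c/n .$$

*Moreover, the minimum and the harmonic, geometric and arithmetic means of the non-zero eigenvalues of $X$ are all within a factor $C\eta^{-k}$ of the best values among networks on $\mathbf p$ with rank $dn-D$ and at most $C(dn-D)$ edges.*

**Proof.** Each edge contributes at most 8 to the trace. So all four quantities are at most $8C$ for any competing network, which proves the second claim.

For the first claim, $X$ and $X_c$ have the same kernel, and $\|X_c\|\le8n$. It suffices to show that the non-zero eigenvalues of $X_c$ are at least $\eta^3n$. Let $P,V$ be the $n\times d$ matrices of centred positions and velocities. By the spread assumption, $P^\top P\succeq\eta^3nI$. After subtracting a rotation, we can write $V=PA+U$ with $A$ symmetric and $P^\top U=0$. Centring the rows and columns of the $n\times n$ matrix of strains does not increase its norm and yields $-(PV^\top+VP^\top)$. Hence

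$$2v^\top X_cv\ge4\|PAP^\top\|_F^2+2\|UP^\top\|_F^2\ge2\eta^3n\|V\|_F^2. \qquad\square$$

The three means correspond to the three design metrics of [1].

## 4 Necessity of the Spread Condition

We now show that both kinds of degenerate set are obstructions, even if a small fraction of the nodes is placed freely.

**Theorem 4.** *For every $d\ge2$ there is $k$ with the following property. If a minimally rigid network in the unit ball has its non-zero Gramian eigenvalues in $[1/K,K]$, where $K\ge2$ and $n\ge K^k$, then its positions are $K^{-k}$-spread.*

**Proof.** The diagonal of $RR^\top$ shows that $2|p_i-p_j|^2\ge1/K$ on every edge. The trace of the $i$th diagonal block of $X$ shows that $\sum_{j\sim i}|p_i-p_j|^2\le dK$. So the degrees are at most $\Delta=2dK^2$. Put

$$\alpha=\frac1{64\Delta K},\qquad M=\left\lceil\frac{400\Delta K}{\alpha^3}\right\rceil,\qquad\eta=\frac1M,$$

and assume $n\ge36MD/\alpha^3$. Both $M$ and this threshold are bounded by a power of $K$, so it suffices to prove that the positions are $\eta$-spread.

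The kernel of $R$ has dimension $D$. Hence, for mutually orthogonal fields $v^s$ with $\|v^s\|^2\le b$,

$$\sum_s\|Rv^s\|^2\ge\frac1K\Big(\sum_s\|v^s\|^2-bD\Big). \tag{5}$$

*Hyperplanes.* Suppose that fewer than $\alpha n$ nodes are at distance at least $\alpha$ from a hyperplane with unit normal $\nu$. Apply (5) to the $n$ fields that equal $\nu$ at one node and vanish elsewhere. The right side is at least $n/(2K)$. The left side is

$$2\sum_{\{i,j\}\in\mathcal E}\big(\nu^\top(p_i-p_j)\big)^2\le8\alpha^2dn+8\Delta\alpha n\le\frac n{4K},$$

a contradiction. So every hyperplane has at least $\alpha n$ nodes at distance at least $\alpha$.

*A line and a flat.* Suppose that fewer than $\eta n$ nodes are at distance at least $\eta$ from $L\cup\Phi$, where $L$ is a line and $\dim\Phi=d-2$. If $\Phi$ is farther than 2 from the origin, no node is near it, and we replace it by a flat through the origin. The unit rotation $r$ about $\Phi$ is then a trivial motion with $|r(p_i)|=\operatorname{dist}(p_i,\Phi)\le3$.

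Let $B$ be the set of nodes closer than $\eta$ to $\Phi$. Let $A$ be the set of other nodes closer than $\eta$ to $L$, and let $O$ be the rest, so that $|O|<\eta n$.

Since $\eta\sqrt{8\Delta}<K^{-1/2}$, the rows of the edges inside $A$ remain independent when $A$ is projected onto $L$. The rows of a collinear cycle are dependent, so $A$ induces a forest. Root its trees, and repeatedly delete a deepest node that has at least $M$ descendants, counting itself, in the current forest. This removes a set $Y$ of at most $\eta n$ nodes and leaves trees $T$ with fewer than $M$ nodes each.

Let $v^T$ equal $r$ on $T$ and vanish elsewhere. It does not strain edges inside $T$, and no edge joins two of the trees. On an edge from $i\in T$ to $j\in B$, its strain has absolute value

$$|(p_i-p_j)^\top r(p_i)|=|(p_i-p_j)^\top r(p_j)|\le2\eta .$$

On each of the at most $2\Delta\eta n$ edges meeting $O\cup Y$, the strain is at most 6 in absolute value. Thus

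$$\sum_T\|Rv^T\|^2\le4\eta^2dn+72\Delta\eta n<\frac{\alpha^3n}{4K}.$$

On the other hand, apply the first part to a hyperplane containing $\Phi$. It shows that at least $\alpha n-2\eta n\ge\alpha n/2$ nodes of the trees have $|r(p_i)|\ge\alpha$. By (5), the same sum is at least $(\alpha^3n/2-9MD)/K\ge\alpha^3n/(4K)$, a contradiction. □

## 5 Networks Built by Vertex Additions

Vertex additions allow the nodes to be located one after another. The mixer of Lemma 2 is not of this kind, because three of its nodes are determined simultaneously. We now determine when this can be avoided. Define $K_{\rm va}(\mathbf p)$ like $K(\mathbf p)$, but allowing only networks built by vertex additions.

**Theorem 5.** *Let $d\ge2$, and let $\mathbf p^{(n)}$ be configurations of $n\to\infty$ nodes in the unit ball whose empirical measures converge weakly to a measure with support $S$.*

1) *$K(\mathbf p^{(n)})$ is eventually bounded if and only if $S$ affinely spans $\mathbb R^d$ and all its components, apart from at most one singleton, have affine dimension at least two.*

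2) *$K_{\rm va}(\mathbf p^{(n)})$ is eventually bounded if and only if, in addition, no component other than a singleton is regular.*

*When either condition fails, the corresponding quantity tends to infinity.*

For instance, let $S$ consist of finitely many points in general position. With $d+1$ points both conditions fail, with $d+2$ only the first holds, and with at least $d+3$ both hold. Both also hold almost surely for independent samples from any probability density on the ball, since its support is connected and infinite.

**Proof.** *Part 1.* A spanning set lies in the union of a line and a $(d-2)$-flat exactly when some of its components together span a line. This means a one-dimensional component or two singletons. So the condition says that $S$ lies in no degenerate set.

If $S$ lies in a degenerate set, then $\eta(\mathbf p^{(n)})\to0$, and Theorem 4 gives $K(\mathbf p^{(n)})\to\infty$. Conversely, suppose that the spread tends to zero along a subsequence. As in Section 4, we may assume that the flats witnessing this meet the ball of radius 2. Along a further subsequence they converge to a degenerate set, which must contain $S$. Hence the condition keeps the spread away from zero, and Theorem 3 applies.

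*Part 2, sufficiency.* Choose a finite set $Q\subset S$ of sites. We require that it meets each component in a connected set with the same affine hull, and that this set is not regular unless it is a singleton. Choose an affine basis $q_0,\dots,q_d$ in $Q$. All constants may now depend on $Q$, and Lemmas 3 and 4 remain valid with this reading. Every neighbourhood of a site contains $\Omega(n)$ nodes, and attaching a node is a vertex addition. It is therefore enough to build a mixer by vertex additions.

Consider the lines spanned by $Q$, each with a fixed direction vector $e_L$. Call two lines through a site $a$ *related* if their directions belong to a minimal dependent set of directions of lines through $a$. Take the equivalence relation that this generates.

We first show that all lines inside one component are equivalent. For a circuit $C$ and $a\in C$, the vectors $c-a$ with $c\in C\setminus\{a\}$ are minimally dependent. So the lines spanned by $C$ lie in one class, and two circuits with two common points have the same class.

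Now let $C_1\cap C_2=\{a\}$. Circuit elimination gives a circuit $C_3\subset(C_1\cup C_2)\setminus\{a\}$, which meets both $C_1$ and $C_2$. If it meets each in at least two points, the classes agree. Otherwise, say, $C_3\cap C_2=\{x\}$. Then $C_1\cup\{x\}=C_1\cup C_3$ is connected, so it contains a circuit through $a$ and $x$. This circuit shares at least two points with each of $C_1$ and $C_2$. Thus intersecting circuits always have the same class, and the assertion follows.

Next we show that the class of every line $L$ contains four lines that form a four-point minor among the directions at some site $a$.

- Suppose that $L$ lies inside a component $Q_1$. Take a four-point minor of $Q_1$ and enlarge its set $I$ until $|I|=\dim Q_1-1\ge1$. Any $a\in I$ will do.
- Suppose that $L$ joins two components. One of them, $Q_1$, is not a singleton. Let $a$ be the site of $L$ in the other. The vectors $b-a$, $b\in Q_1$, have the same linear dependencies as the vectors $(b,1)$. So the lines $ab$ are all equivalent, and their directions have a four-point minor.

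We now build the mixer, using $t_F=0$, the links and the notation $\approx$ of Lemma 2. Say that a node on $L$ *carries $s$ along $L$* if $e_L^\top v\approx s$ at that node. At a site $a$, choose $d$ lines with independent directions, and add a node with one link along each. One link goes to a node carrying $s$, and the others go to a node at $a$ attached to $F$. The new node carries $s$ along the first line and 0 along the others. If the helpers are added first, this uses only vertex additions. It provides two operations.

*Transfer.* Let $L$ and $L'$ be related. There are $d-1$ directions at $a$ that complete each of $e_L$ and $e_{L'}$ to a basis. Modulo these, $e_{L'}\equiv\gamma e_L$ with $\gamma\ne0$. Prescribing 0 along them turns $s$ along $L$ into $\gamma s$ along $L'$. The reverse transfer multiplies by $1/\gamma$.

*Scaling.* The four directions of a four-point minor can be ordered and rescaled so that, modulo the span of $I$,

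$$e_3\equiv e_1+e_2,\qquad e_4\equiv\theta e_1+e_2,\qquad0<\theta<1,$$

because some ordering has its cross-ratio in $(0,1)$. Prescribe 0 along $I$. A node with $s$ along $e_1$ and 0 along $e_4$ carries $-\theta s$ along $e_2$. A second node with this value along $e_2$ and 0 along $e_3$ carries $\theta s$ along $e_1$.

For each $i<j$, attach a node at $q_i$ to $F'$. It carries $\ell_{ij}(t_{F'})$ along $q_j-q_i$. Transfer this value to a four-point minor, scale it, and transfer it back by the same route. The result is $\theta_{ij}\ell_{ij}(t_{F'})$ for some $\theta_{ij}\in(0,1)$.

Link the frame $F''$ to these nodes as in Lemma 2. Its node $f''_i$ has $i$ edges to earlier frame nodes and $d-i$ links, so it too is a vertex addition. This gives (3), and (4) follows by induction along the additions.

*Part 2, necessity.* By Part 1, we may assume that $S$ has a regular component $S_1$ with more than one point. Suppose that $K_{\rm va}(\mathbf p^{(n)})\le K$ along a subsequence. The degrees are then bounded, as in Theorem 4.

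Move every node within a small fixed distance of $S$ to a nearest point of $S$. By (F1), we still have $RR^\top\succeq I/(4K)$. Call a node *exceptional* if it is now outside $S$ or is among the first $d+1$ nodes. There are $o(n)$ exceptional nodes. The set $S_1$ is finite and disjoint from the affine hull of $S\setminus S_1$, so each of its points now holds $\Omega(n)$ nodes.

Since the rows of $R$ are independent, the first $d+1$ nodes are affinely independent, and every initial segment containing them is minimally rigid. Hence the *back edges* of any node, meaning its edges to earlier nodes, have independent directions.

Take the scalars of Theorem 2 for $S_1$, and put $g_{xy}=\kappa_x\kappa_y(x-y)$. Suppose that $x,y\in S_1$ and that $x,c_1,\dots,c_d\in S$ is an affine basis. Then

$$g_{xy}\text{ is an integer combination of the }g_{xc_l}\text{ with }c_l\in S_1. \tag{6}$$

This is clear if $y$ belongs to the basis. Otherwise $y$ forms a circuit with part of the basis, and this circuit lies in $S_1$. Applying the linear map $(s,h)\mapsto\kappa_x(hx-s)$ to its $\pm1$ relation gives (6).

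Fix distinct $a,b\in S_1$, and nodes $u$ at $a$ and $u'$ at $b$. Let the load $f$ equal $g_{ab}$ at $u$, equal $-g_{ab}$ at $u'$, and vanish elsewhere. It is orthogonal to the trivial motions, so $f=R^\top\psi$ for a stress vector $\psi$ with $\|\psi\|^2\le4K\|f\|^2$.

Call an edge *integral* if it joins nodes at points $x,y\in S_1$ and its stress is a non-zero integer multiple of $\kappa_x\kappa_y$. By the bound on $\psi$, there are at most $N$ integral edges, where $N$ depends only on $K$ and $S_1$. For large $n$, choose $u$ and $u'$ at graph distance more than $N+1$ from each other and from all exceptional nodes.

We claim that every stressed edge is integral and is connected to $u$ or $u'$ by integral edges. We prove this for the back edges of each node $w$, going from the last node to the first.

- Suppose that $w\notin\{u,u'\}$ and that no edge from $w$ to a later node is stressed. Equilibrium at $w$ and independence of the directions then force its back edges to be unstressed.
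- Otherwise $w$ lies at some $x\in S_1$, within graph distance $N$ of $u$ or $u'$. So neither $w$ nor its neighbours are exceptional. The load and the later edges at $w$ contribute an integer combination of vectors $g_{xy}$. By (6) and independence, each stressed back edge of $w$ is integral.

This proves the claim. The component of $u$ in the graph of stressed edges therefore has at most $N$ edges and does not contain $u'$. Summing the equations $f=R^\top\psi$ over its nodes gives $g_{ab}=0$, a contradiction. □

## 6 Conclusion

For large networks in dimension at least two, a bounded Gramian spectrum requires no redundant measurement exactly when the nodes are spread in the sense of Definition 1. Vertex additions achieve this for a limiting distribution unless a regular component forces the stresses to be integral.

The results are asymptotic, and the constants in the construction are large. As in [1], there is no limit on sensing range. The converse statements use the upper eigenvalue bound to exclude hubs. It remains open to find the best exponents in Theorems 3 and 4, and to characterize the positions that allow a constant smallest non-zero eigenvalue when hubs are permitted.

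## Appendix

**Proof of Lemma 1.** Choose $q_0\in\mathcal P$ arbitrarily, and each further $q_i\in\mathcal P$ at distance at least $\eta$ from the affine hull of its predecessors. Fix $i<j$, and let $L$ be the line $q_iq_j$.

Choose $c_1,\dots,c_d\in\mathcal P$ in turn, each at distance at least $\eta$ from $L$ and from the affine hull of its predecessors. This is possible because that hull has dimension at most $d-2$. Let $H$ be the hyperplane spanned by these points. If $q_i$ or $q_j$ has distance at least $\eta^2/10$ from $H$, call it $a$. The vectors $c_l-a$ then form a good basis.

Otherwise, choose $c_0\in\mathcal P$ at distance at least $\eta$ from $H$. The point of $L$ nearest to $c_0$ is $q_i+s(q_j-q_i)$ with $|s|\le2/\eta$. Its distance from $H$ is at most $(1+2|s|)\eta^2/10\le\eta/2$, so $c_0$ has distance at least $\eta/2$ from $L$. The simplex $c_0,\dots,c_d$ has volume $\gtrsim1$. Hence, with $a=q_i$, some $d$ of the vectors $c_l-a$ form a good basis. Rename the corresponding points $c_1,\dots,c_d$.

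In both cases every $c_l$ has distance at least $\eta/2$ from $L$. Order the points so that $|\gamma_1|\ge|\gamma_2|\ge\cdots$. Since $|q_j-q_i|\ge\eta$, we have $|\gamma_1|\ge\eta/(2d)$. Projecting $q_j-q_i=\sum_l\gamma_l(c_l-a)$ onto the orthogonal complement of $L$ gives $|\gamma_1|\eta/2\le2d|\gamma_2|$. □
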